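# Level-adaptive conformal prediction with learned levels and guaranteed claim retention

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal factuality methods delete claims from the response of a large language model (LLM) and attach an error probability to what remains. The level-adaptive method of Cherian, Gibbs and Candès (2024) makes this probability exactly correct on average under every weighting in a $d$-dimensional class. However, its level must be fixed before calibration, and it does not guarantee how much of the response survives. We prove the same exact identity for a level learned from the $n$ calibration points themselves, and we use this freedom to guarantee retention. Our method either releases an output that meets the user's retention target or abstains. If the conditional error probability of that output lies in $[\kappa,1-\kappa]$, it abstains with probability at most $25d/(\kappa(n+1))$, for arbitrary features and without a correctly specified model. This rate is optimal up to a universal constant. By comparison, learning the level on a separate fold costs order $\sqrt{d/n}$, either in retention or in the level.

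## 1 Introduction

A response from an LLM typically mixes true claims with false ones. Mohri and Hashimoto [9] proposed to score each claim and delete those below a conformally calibrated cutoff. The remaining text is then correct with a prescribed probability. When the scores are weak, little text may remain.

Cherian, Gibbs and Candès [5] address this by letting the error level depend on the prompt. On one fold of data, they learn a level at which the filter is expected to keep, say, 70% of the claims. On a second fold, they calibrate a cutoff to that level. Their main theorem shows that the level is exactly correct on average within each of several overlapping groups.

That theorem does not cover the retention target which motivates the method. Once the level is frozen, any error in it has to be absorbed by the cutoff, which may then delete too much. Capping the cutoff destroys the guarantee, and re-estimating the level on the calibration data violates the theorem's hypothesis.

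### 1.1 Summary of contributions

We give a method that adjusts the level and the cutoff together, on the same data. To preview it, fix any rule that produces a filtered response meeting the retention target. Our method either releases this response with a level $\hat\alpha\in[0,1]$, or abstains. For exchangeable data and any finite collection of groups $G$,

$$
\mathbb P(\text{output is incorrect}\mid \text{release},\,X_{n+1}\in G)=\mathbb E[\hat\alpha\mid \text{release},\,X_{n+1}\in G]. \tag{1}
$$

In this case the method has a simple description. The level is the predictive probability of a Bayesian logistic regression with a flat prior. The abstention probability is the share of the predictive variance that is due to parameter uncertainty. Identity (1) holds whether or not the logistic model is correct.

Our results are as follows.

* **Exact validity with a learned level** (Theorem 2). The identity of [5] is the special case in which the level is not allowed to move. Our theorem also covers capped cutoffs and responses that are correct before filtering. In the setting of (1), the loss need not be monotone.
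* **Guaranteed retention** (Theorem 3). The abstention probability, weighted by the label noise, is at most $25d/(n+1)$ for every exchangeable distribution.
* **Pointwise accuracy** (Theorem 4). The issued level obeys an oracle inequality for estimating the true conditional error probability.
* **Optimality** (Theorem 5 and Proposition 1). No exactly valid method improves the worst-case abstention bound by more than a constant factor. Fixing the level before calibration costs order $\sqrt{d/n}$ in a problem where our method costs order $d/n$.

Section 2 reviews earlier work, Section 3 presents the method, and Section 4 gives the lower bounds. Proofs are in the appendices.

## 2 Background and related work

### 2.1 Level-adaptive conformal prediction

Write $N=n+1$. A data point $\mathbf D_i=(P_i,R_i,\mathbf C_i,\mathbf W_i)$ consists of a prompt, a response, a finite list of claims and their annotations. The features $X_i$ are computed from the prompt and response. The test annotation $\mathbf W_N$ is unobserved.

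An output $F\subseteq\mathbf C$ is *incorrect* if $L(F,\mathbf W)>\lambda$, where $L(\emptyset,\cdot)=0$ and $\lambda\ge0$. We write $\mathrm{err}$ for the indicator that the test output is incorrect. Throughout, $\mathcal F$ is a $d$-dimensional linear space of integrable functions of $X$. We assume that it contains the constants, which costs at most one dimension.

For a monotone loss, the conformity score $S_i$ is the infimum of the cutoffs at which the filtered response is correct. Building on the augmented quantile regression of Gibbs et al. [8], and inspired by Zhang and Candès [16], Cherian et al. prove the following.

**Theorem 1** ([5], Section 3.2). *Let $\alpha(\cdot)$ be a fixed level function. Assume that the data are exchangeable, the loss is monotone and the scores are finite. Then a randomized cutoff satisfies*
$$
\mathbb E\big[f(X_N)\,(\mathrm{err}-\alpha(X_N))\big]=0\qquad\text{for all }f\in\mathcal F .
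$$

Finiteness of the scores is implicit in [5], and it matters at both ends. A response that is correct before filtering has $S=-\infty$. If all responses are of this kind, no filter errs with probability $\alpha>0$. Replacing $-\infty$ by a finite value gives only an inequality for $f\ge0$. At the other end, capping the cutoff produces $S=+\infty$ whenever every permitted output is incorrect.

Later work improves the claim scores or their normalization [11, 13] and treats general monotone risks [3]. These methods also calibrate to a prescribed level.

### 2.2 Estimating the level of a given output

Backward conformal prediction [7] enforces a size constraint by means of a data-dependent level. Its finite-sample guarantee is a marginal inequality based on e-values.

The closest work to ours concerns Venn predictors [15], which fit a model once for each possible test label and return the resulting pair $(p_0,p_1)$. Van der Laan and Alaa [14] extend this idea to a linear class $\mathcal F$. They show that an exact moment identity holds for the member of the pair indexed by the *unobserved* label. That result neither supplies a single observable level nor bounds $p_1-p_0$. Rules for merging two such fits appear in [15] and, for logistic regression, in [10]. They are designed for predictive loss rather than exact validity.

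For a single prediction, Angelopoulos [2, Corollary 6] shows that least squares is unbiased on $d$ groups up to an error of order $d^{3/2}/(n\lambda_{\min})$. Here $\lambda_{\min}$ is a lower bound on the smallest eigenvalue of the empirical second-moment matrix.

We take the imputation and exchangeability argument from [5, 8], and the pair $(p_0,p_1)$ from [14, 15]. To our knowledge, the exact conversion of this pair into one level, the bound on its width for arbitrary features, and the matching lower bound are new.

## 3 Methods

### 3.1 Generalization to learned levels

The user supplies two objects, both fixed in advance.

**A menu of outputs.** For each response, the menu is a decreasing, right-continuous family $F_t\subseteq\mathbf C$, $t\in\mathbb R$, with limits $F_{\pm\infty}$. We require a score $S\in[-\infty,\infty]$ such that, for real $t$,
$$
F_t\text{ is incorrect}\iff t<S .
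$$
There are two main examples.

* *Capped cutoff.* The loss is monotone, and $F_t$ keeps the claims whose score exceeds $\min(t,\tau_{\max})$. The cap $\tau_{\max}$ may depend on the response and is chosen to meet the retention target.
* *Single output.* All $F_t$ equal one output that meets the target. The loss is arbitrary. With $Y$ the indicator that this output is incorrect, $S=+\infty$ if $Y=1$ and $S=-\infty$ otherwise.

**A level curve.** Let $\alpha_0(x)\in(0,1)$ be an initial level. A constant will do, so no separate fold is needed. Let $\mu(t)=1/(1+e^{-t})$. Each $x$ is declared either *pinned* or *free*, and
$$
\alpha(x,t)=\begin{cases}\alpha_0(x),&x\text{ pinned},\\ \mu\big(t+\mu^{-1}(\alpha_0(x))\big),&x\text{ free}.\end{cases}
$$
As in Theorem 1, pinned points must have finite scores almost surely. Free points are unrestricted.

Define the residual and the associated convex loss by
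$$
\psi_i(t)=\mathbb 1\{t<S_i\}-\alpha(X_i,t),\qquad \ell_i(t)=-\int_0^t\psi_i(v)\,dv .
$$
Up to additive constants, $\ell_i$ is the pinball loss of [5] at a pinned point, and the logistic loss at a free point with infinite score.

Instead of minimizing the total loss, we average over the corresponding Gibbs distribution. Let $\mathcal V=\{(f(X_1),\dots,f(X_N)):f\in\mathcal F\}$. For $\rho>0$, let $\Pi_\rho$ be the distribution on $\mathcal V$ with density proportional to $e^{-H_\rho}$, and set
$$
H_\rho(g)=\sum_{i=1}^N\ell_i(g_i)+\frac{\|g\|^2}{2\rho^2},\qquad
\eta_i=\lim_{\rho\to\infty}\mathbb E_{\Pi_\rho}[\psi_i(g_i)]. \tag{2}
$$
The limit corresponds to a flat prior. Appendix A shows that it exists even when the flat-prior posterior is improper.

Let $\eta(s)$ be the value of $\eta_N$ when $s$ is imputed for $S_N$, and define
$$
p_0=-\eta(-\infty),\qquad p_1=1-\eta(+\infty),\qquad w=1-(p_1-p_0).
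$$
We will show that $\eta(\cdot)$ is nondecreasing and that $0\le p_0\le p_1\le1$.

**The procedure.** Draw $U\sim\mathrm{Unif}(0,1)$ independently of the data.

1. If $U>w$, abstain: output $\emptyset$ and $\hat\alpha=0$.
2. Otherwise, release $F_{\hat t}$ with level $\hat\alpha$, where
$$
\hat t=\inf\{s\in\mathbb R:\eta(s)+p_0\ge U\},\qquad \hat\alpha=\frac{p_0}{1-p_1+p_0}. \tag{3}
$$

**Theorem 2.** *If $\mathbf D_1,\dots,\mathbf D_N$ are exchangeable, then $\hat\alpha\in[0,1]$ and*
$$
\mathbb E\big[f(X_N)\,(\mathrm{err}-\hat\alpha)\big]=0\qquad\text{for all }f\in\mathcal F . \tag{4}
$$
*At a pinned test point, the procedure never abstains and $\hat\alpha=\alpha_0(X_N)$.*

Pinning every point recovers the guarantee of Theorem 1. Since $\mathrm{err}=\hat\alpha=0$ on abstention, taking $f$ to be a group indicator gives (1). The groups may include bins of $\alpha_0$.

For a single output, only $p_0$ and $p_1$ need to be computed. Suppose that the calibration data give a proper flat-prior posterior, and let $\theta$ be the test error probability under a draw from it. Bayes' rule gives $p_1=\mathbb E\theta^2/\mathbb E\theta$ and $p_0=\mathbb E[\theta(1-\theta)]/\mathbb E[1-\theta]$. The released level and the abstention probability are therefore
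$$
\hat\alpha=\mathbb E\theta,\qquad p_1-p_0=\frac{\operatorname{Var}\theta}{\mathbb E\theta\,(1-\mathbb E\theta)} .
$$

For example, suppose that $\mathcal F$ is spanned by the indicators of a partition and $\alpha_0$ is constant. If the test point's group has $k$ errors among $m$ calibration points, then $p_0=k/(m+1)$ and $p_1=(k+1)/(m+1)$. The method abstains with probability $1/(m+1)$ and otherwise reports $k/m$.

### 3.2 Guaranteed retention

When every output on the menu meets the retention target, the target can be missed only by abstaining. In the partition example, this has probability at most $d/N$. Our next theorem gives a comparable bound for every linear class.

Let $\mathcal A=\sigma(\mathbf D_1,\dots,\mathbf D_n,X_N)$, and define the noise level
$$
\nu=\min\big\{\mathbb P(S_N=-\infty\mid\mathcal A),\ \mathbb P(S_N=+\infty\mid\mathcal A)\big\}.
$$
For a single output, $\nu=\min(q,1-q)$, where $q=\mathbb P(Y_N=1\mid\mathcal A)$. For i.i.d. data, $q=\mathbb P(Y_N=1\mid X_N)$.

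**Theorem 3.** *If the data are exchangeable, then*
$$
\mathbb E\big[\nu\,\mathbb 1\{\text{abstain}\}\big]\le\frac{25\,d}{n+1}. \tag{5}
$$
*Consequently, for every $\kappa>0$,*
$$
\mathbb P(\text{abstain})\le\mathbb P(\nu<\kappa)+\frac{25\,d}{\kappa\,(n+1)} .
$$

The bound involves no norm, eigenvalue or leverage condition on the features. Its proof assigns to each point the covariance $h_i=\operatorname{Cov}_{\Pi_\rho}(-\psi_i(g_i),g_i)$. Like leverage scores, these are nonnegative and sum to at most $d$. The main step is an inequality for log-concave densities (Lemma 3), which bounds the effect of flipping the test label by the values of $h_N$ under the two labels. For a single output, (5) can be read as a bound on degrees of freedom in Efron's covariance sense [6].

A conservative variant never abstains.

**Corollary 1.** *For exchangeable data and a single output, always release the output and report $p_1$. If $q\ge\kappa>0$ almost surely, then for every $f\in\mathcal F$ with $0\le f\le1$,*
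$$
0\le\mathbb E\big[f(X_N)(p_1-Y_N)\big]\le\frac{25\,d}{\kappa(n+1)} .
$$
*Alternatively, first set each calibration label to $1$ independently with probability $\min(1,5\sqrt{d/N})$. Then the same expectation lies in $[0,10\sqrt{d/N}]$, with no assumption on $q$.*

### 3.3 Accuracy of the issued level

Identity (4) concerns averages. As [5] emphasizes, one also wants the level to be close to the error probability of the individual prompt. Let $\bar\alpha=p_0/w$ be the level reported on release, with $\bar\alpha=1/2$ if $w=0$. Write $\mathrm{KL}$ for the Kullback–Leibler divergence between Bernoulli distributions.

**Theorem 4.** *For i.i.d. data and a single output,*
$$
\mathbb E(\bar\alpha-q)^2\le\inf_{f\in\mathcal F}\mathbb E\,\mathrm{KL}\big(q\,\big\|\,\alpha(X_N,f(X_N))\big)+\frac d{n+1}+2\,\mathbb P(\text{abstain}).
$$

Taking $f=0$ shows that the first term is at most the divergence of the initial level from $q$. If the logistic model is correct and $q\in[\kappa,1-\kappa]$, the whole bound is at most $51d/(\kappa N)$.

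## 4 Lower bounds

In this section each response consists of one claim, so the only possible outputs are that claim and $\emptyset$. A *procedure* is any measurable, possibly randomized, rule that maps the calibration data and $X_N$ to an output and a level in $[0,1]$. It may report any level when it abstains.

### 4.1 Optimality of the abstention rate

For a given distribution of the noise level $\nu\in[0,1/2]$, define
$$
\Psi(u)=\max\big\{\mathbb E\,b(\nu):\ 0\le b\le1,\ \mathbb E[\nu\,b(\nu)]\le u\big\}.
$$
The maximum is attained by a threshold rule. Rescaling $b$ shows that $\Psi(cu)\le c\Psi(u)$ for $c\ge1$. Theorem 3 therefore gives
$$
\mathbb P(\text{abstain})\le25\,\Psi(d/N).
$$
This is sharp for every noise distribution.

**Theorem 5.** *For every $d\ge4$ there is a class $\mathcal F$ of dimension at most $d$ with the following property. For every $n$ and every distribution of $\nu$ on $[0,1/2]$, there is an i.i.d. law with that noise distribution under which*
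$$
\mathbb P(\text{abstain})\ge\tfrac1{17}\,\Psi(d/N)
$$
*for every procedure that satisfies (4) under all i.i.d. laws.*

In particular, over classes of dimension at most $d$ and laws with $q\in[\kappa,1-\kappa]$, the optimal worst-case abstention probability is of order $\min\{1,d/(\kappa n)\}$. Some condition on the noise is thus necessary.

### 4.2 The cost of fixing the level in advance

Let $X$ be uniform on $\{1,\dots,d\}$, and let $\mathcal F$ contain all functions of $X$. Suppose that a level is learned on one fold and then enforced within each group on another, as in [5]. Conditioning on the first fold shows that
$$
\mathbb P(\mathrm{err}=1\mid\hat\alpha,X_N)\le\hat\alpha . \tag{6}
$$
An oracle would always release and report $q$. The next result bounds how closely (6) allows this oracle to be approached.

**Proposition 1.** *Let $d\le n$, where $n$ counts the points in both folds. Suppose that a procedure satisfies (6) for all i.i.d. laws of this form with $q\in[1/4,3/4]$. Then, under one of these laws,*
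$$
2\,\mathbb P(\text{abstain})+\mathbb E[\hat\alpha-q]\ge\frac1{16}\sqrt{\frac dn}.
$$

For our method, (4) gives $\mathbb E\hat\alpha=\mathbb E[\mathrm{err}]\le\mathbb Eq$. With a constant initial level, the same quantity is therefore at most $2d/N$.

## 5 Limitations

At a free point the level is an output of the method, so a user who needs a prescribed level must pin it. The identity (4) can be made conditional on bins of the initial level, but it is not conditional on $\hat\alpha$ itself. Proposition 1 shows that even one-sided validity given $\hat\alpha$ is incompatible with the rate $d/n$. As in [5], the guarantees average over the calibration data, and the claim scores must be trained separately.

The method requires a linear program and integrals against log-concave densities in at most $d$ dimensions. For a single output, ordered approximations to $p_0\le p_1$ with error at most $\varepsilon$ change (4) by at most $\varepsilon\,\mathbb E|f(X_N)|$. We have not optimized the constant 25, and we report no experiments.

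## A Additional details about the procedure

We use two published facts about log-concave distributions.

* **(F1)** Marginals of log-concave densities are log-concave [12].
* **(F2)** A centered real log-concave variable $Z$ satisfies $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$ [4, Lemma 2].

Since $\mathcal V$ contains the all-ones vector, each coordinate $g_i$ has a density under $\Pi_\rho$. In particular, $\ell_i'(g_i)=-\psi_i(g_i)$ almost surely. The density $e^{-H_\rho}$ has Gaussian tails, so integration by parts gives the standard identity
$$
\mathbb E_{\Pi_\rho}\langle g-c,\nabla H_\rho(g)\rangle=\dim\mathcal V\le d\qquad\text{for all }c\in\mathcal V. \tag{7}
$$

**Lemma 1.** *Suppose that all pinned points have finite scores. Then the limit in (2) exists, is equivariant under permutations of the data, and satisfies $\sum_if(X_i)\eta_i=0$ for all $f\in\mathcal F$.*

*Proof.* We separate out the points that can be fitted perfectly, as in the theory of logistic regression [1]. Call a real number $v_i$ *permitted* for point $i$ if $v_i=0$, if $v_i>0$ and $S_i=+\infty$, or if $v_i<0$ and $S_i=-\infty$. Each $\ell_i$ is bounded below and grows at least linearly in any direction that is not permitted. In a nonzero permitted direction, $\ell_i$ has a finite limit and $\psi_i$ tends to zero.

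Let $K$ be the cone of vectors in $\mathcal V$ whose coordinates are all permitted, and let $J$ be the union of their supports. Summing finitely many of them gives $v^*\in K$ with support exactly $J$. Let $\mathcal V_0$ consist of the vectors in $\mathcal V$ that vanish outside $J$, and let $\mathcal V_1$ be its orthogonal complement in $\mathcal V$.

Suppose that $u\in\mathcal V_1$ has permitted coordinates outside $J$. Then $u+Mv^*\in K$ for large $M$, so $u$ vanishes outside $J$, and hence $u=0$. By compactness of the unit sphere,
$$
Q(u)=\exp\Big(-\sum_{i\notin J}\ell_i(u_i)\Big)
$$
therefore decays exponentially on $\mathcal V_1$.

Write $g=u+\rho v$ with $u\in\mathcal V_1$ and $v\in\mathcal V_0$. Under $\Pi_\rho$, the density of $(u,v)$ is proportional to
$$
Q(u)\,e^{-\|v\|^2/2}\;e^{-\|u\|^2/(2\rho^2)}\prod_{i\in J}e^{-\ell_i(u_i+\rho v_i)} .
$$
This is dominated by a constant multiple of the integrable function $Q(u)e^{-\|v\|^2/2}$.

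Let $K^\circ\subseteq\mathcal V_0$ be the set on which every coordinate in $J$ is permitted and nonzero. It is open and contains $v^*$. For almost every $v$, the product over $J$ converges to a positive constant times $\mathbb 1\{v\in K^\circ\}$. Dominated convergence now gives
$$
\eta_i=0\quad(i\in J),\qquad \eta_i=\frac{\int_{\mathcal V_1}\psi_i(u_i)Q(u)\,du}{\int_{\mathcal V_1}Q(u)\,du}\quad(i\notin J). \tag{8}
$$
Thus $\eta\perp\mathcal V_0$. For $c\in\mathcal V_1$, the derivative of $Q$ in direction $c$ is $Q(u)\sum_{i\notin J}c_i\psi_i(u_i)$ almost everywhere, and it integrates to zero. Hence $\eta\perp\mathcal V_1$ as well. Equivariance and measurability hold for each $\rho$ and pass to the limit. ∎

At a pinned test point, $\psi_N$ is constant when $s=\pm\infty$. The values $\eta(\pm\infty)$ therefore exist in that case too, and $p_0=p_1=\alpha_0(X_N)$.

**Lemma 2.** *The function $\eta(s)$ is nondecreasing on $[-\infty,\infty]$ and continuous on $\mathbb R$. Moreover, $0\le p_0\le p_1\le1$.*

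*Proof.* Fix $\rho$. Let $m=e^{-W}$ be the marginal density of $g_N$ when the term $\ell_N$ is omitted from $H_\rho$. It does not depend on $s$, and $W$ is finite and convex by (F1). With $s$ imputed, $g_N$ has density $\pi^s\propto e^{-W-\ell_N}$. Since $\int(\pi^s)'=0$,
$$
\mathbb E_{\pi^s}[\psi_N]=\mathbb E_{\pi^s}[W'] .
$$
For $s<s'$, the ratio
$$
\frac{\pi^{s'}(t)}{\pi^s(t)}\propto\exp\int_0^t\mathbb 1\{s\le v<s'\}\,dv
$$
is nondecreasing in $t$. The expectation of any nondecreasing function is therefore nondecreasing in $s$. Apply this to $W'$ and to $\alpha(X_N,\cdot)$, and let $\rho\to\infty$. The first application shows that $\eta(\cdot)$ is monotone. The second gives $0\le p_0\le p_1\le1$, because $p_0$ and $p_1$ are the limits of $\mathbb E_{\pi^s}[\alpha(X_N,\cdot)]$ at $s=-\infty$ and $s=+\infty$.

For continuity, use (8). For finite $s$, the set $J$ does not depend on $s$ and does not contain $N$. Changing $s$ by $\delta$ changes $\ell_N$ by at most $|\delta|$ uniformly. Finally, $u_N$ is a nonzero linear functional on $\mathcal V_1$, so its distribution has no atoms. ∎

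### A.1 Proof of Theorem 2

Since $w=p_0+(1-p_1)\ge p_0$, we have $\hat\alpha\in[0,1]$. Condition on all the data, so that only $U$ is random. Then $\mathbb E_U[\hat\alpha]=p_0$. We claim that
$$
\mathbb E_U[\mathrm{err}]=\eta(S_N)+p_0 . \tag{9}
$$

If $S_N=-\infty$, both sides are $0$. If $S_N=+\infty$, both sides are $w$. If $S_N$ is finite, an error occurs exactly when $U\le w$ and $\hat t<S_N$. By Lemma 2, the event $\{\hat t<S_N\}$ agrees up to a null set with $\{U<\eta(S_N)+p_0\}$, and $\eta(S_N)+p_0\in[0,w]$. This proves (9).

It follows that $\mathbb E_U[\mathrm{err}-\hat\alpha]=\eta_N$. By exchangeability and Lemma 1,
$$
\mathbb E[f(X_N)(\mathrm{err}-\hat\alpha)]=\mathbb E[f(X_N)\eta_N]=\frac1N\,\mathbb E\sum_{i=1}^Nf(X_i)\eta_i=0 .
$$
At a pinned test point, $w=1$ and $\hat\alpha=p_0=\alpha_0(X_N)$. ∎

## B Details of the retention guarantee

### B.1 An inequality for log-concave densities

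**Lemma 3.** *Let $m$ be a positive log-concave density on $\mathbb R$ with all exponential moments finite. Let $\pi_0\propto m(1-\mu)$ and $\pi_1\propto m\mu$. For $j=0,1$, set*
$$
a_j=\mathbb E_{\pi_j}[\mu(t)],\qquad c_j=\operatorname{Cov}_{\pi_j}(\mu(t),t).
$$
*Then $a_1-a_0\le25\max(c_0,c_1)$.*

*Proof.* The reflection $t\mapsto-t$ exchanges $c_0$ and $c_1$ and preserves $a_1-a_0$. Since $m$ is unimodal, we may therefore assume that it is nonincreasing on $[0,\infty)$.

Define
$$
\pi_*\propto m\mu(1-\mu),\qquad\Lambda(z)=\log\mathbb E_{\pi_*}[e^{zt}],\qquad x=\Lambda'(1)-\Lambda'(0).
$$
Because $e^t=\mu(t)/(1-\mu(t))$,
$$
e^{\Lambda(1)}=\frac{a_1}{1-a_1},\qquad e^{\Lambda(-1)}=\frac{1-a_0}{a_0}.
$$
The density proportional to $m\mu^2$ has mean $\Lambda'(1)$. The density $\pi_1$ is the mixture of this density and $\pi_*$, with weights $a_1$ and $1-a_1$. Consequently,
$$
c_1=a_1(1-a_1)\,x,\qquad a_1-a_0=a_1(1-a_0)\big(1-e^{-\Lambda(1)-\Lambda(-1)}\big). \tag{10}
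$$

*Step 1: $1-e^{-\Lambda(1)-\Lambda(-1)}\le\min(3x,1)$.* Every exponential tilt of $\pi_*$ is log-concave, so (F2) gives $|\Lambda'''|\le2(\Lambda'')^{3/2}$. Equivalently, $(\Lambda'')^{-1/2}$ is 1-Lipschitz. With $\sigma^2=\Lambda''(0)$, this yields
$$
\frac{\sigma^2}{(1+\sigma|z|)^2}\le\Lambda''(z)\le\frac{\sigma^2}{(1-\sigma|z|)^2},
$$
where the upper bound holds for $\sigma|z|<1$. Integrating the lower bound gives $x\ge\sigma^2/(1+\sigma)$.

If $\sigma\ge1$, then $3x\ge1$ and the claim is immediate. If $\sigma<1$, integrating the upper bound twice gives
$$
\Lambda(1)+\Lambda(-1)\le-2\sigma-2\log(1-\sigma)\le-2\log(1-\sigma^2).
$$
Hence
$$
1-e^{-\Lambda(1)-\Lambda(-1)}\le\sigma^2(2-\sigma^2)\le\frac{3\sigma^2}{1+\sigma}\le3x,
$$
where we used $(2-\sigma^2)(1+\sigma)=3-(1-\sigma)^2-\sigma^3$.

*Step 2: $e^{\Lambda(1)}\le2e(1+x)$.* We have $\mu(1-\mu)=\mu'$, and $m$ is nonincreasing on $[0,\infty)$. So for $y\ge0$,
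$$
\pi_*(t>y)\le\pi_*(t>y\mid t>0)\le\frac{\int_y^\infty\mu'}{\int_0^\infty\mu'}\le2e^{-y}.
$$
Thus $t$ is stochastically dominated under $\pi_*$ by $\log2$ plus a standard exponential variable. It follows that $\Lambda'(0)\le1+\log2$, and that $e^{\Lambda(z)}\le2^z/(1-z)$ for $0\le z<1$. By convexity,
$$
\Lambda(1)\le\Lambda(z)+(1-z)\Lambda'(1)\le\log2-\log(1-z)+(1-z)(1+x).
$$
Choosing $1-z=1/(1+x)$ proves the claim.

*Conclusion.* Since $1/(1-a_1)=1+e^{\Lambda(1)}$, the two steps and (10) give
$$
\frac{a_1-a_0}{a_1(1-a_1)}\le\min(3x,1)\,(1+2e+2ex)\le(3+8e)\,x\le25x .
$$
By (10), this says that $a_1-a_0\le25c_1$. ∎

### B.2 Proof of Theorem 3

Fix $\rho$ and let $h_i=\operatorname{Cov}_{\Pi_\rho}(-\psi_i(g_i),g_i)$. Since $-\psi_i$ is nondecreasing, $h_i\ge0$. Taking $c=\mathbb E_{\Pi_\rho}g$ in (7) gives
$$
\sum_ih_i+\rho^{-2}\sum_i\operatorname{Var}_{\Pi_\rho}(g_i)\le d .
$$
The vector $h$ is equivariant, so exchangeability implies $\mathbb Eh_N\le d/N$.

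Let $h^-$ and $h^+$ be the values of $h_N$ when $-\infty$ and $+\infty$ are imputed for $S_N$. Both are $\mathcal A$-measurable, so
$$
\mathbb E[h_N\mid\mathcal A]\ge\nu\,(h^-+h^+).
$$

Let $p_0^\rho$ and $p_1^\rho$ denote $p_0$ and $p_1$ before the limit in (2) is taken. At a free test point, apply Lemma 3 to the density $m$ from the proof of Lemma 2, shifted by $\mu^{-1}(\alpha_0(X_N))$. This gives
$$
0\le p_1^\rho-p_0^\rho\le25\,(h^-+h^+).
$$
At a pinned test point the difference is zero, so the same bound holds. Therefore
$$
\mathbb E\big[\nu\,(p_1^\rho-p_0^\rho)\big]\le25\,\mathbb Eh_N\le25d/N .
$$
Let $\rho\to\infty$ and use bounded convergence. Since $\mathbb P(\text{abstain}\mid\mathcal A)=p_1-p_0$, this proves (5). The second claim follows by splitting on the event $\{\nu<\kappa\}$. ∎

### B.3 Proof of Corollary 1

For a single output, $\eta_N=Y_N-p_{Y_N}$. Since $\mathbb E[f(X_N)\eta_N]=0$,
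$$
\mathbb E[f(X_N)(p_1-Y_N)]=\mathbb E[f(X_N)(p_1-p_{Y_N})]=\mathbb E[f(X_N)(1-q)(p_1-p_0)] .
$$
This is nonnegative. If $q\ge\kappa$, then $1-q\le\nu/\kappa$, and (5) gives the upper bound.

For the second claim, let $\kappa=\min(1,5\sqrt{d/N})$. In the analysis, modify the test label in the same way as the calibration labels, and call the result $Y_N'$. The modified data are exchangeable and have $q\ge\kappa$, so the first claim applies to $Y_N'$. Also, $0\le\mathbb E[f(X_N)(Y_N'-Y_N)]\le\kappa$. Adding the two bounds gives $\kappa+25d/(\kappa N)=10\sqrt{d/N}$ when $\kappa<1$. When $\kappa=1$, the upper bound is trivial. ∎

## C Proof of Theorem 4

For a probability $p$, write $p[1]=p$ and $p[0]=1-p$. After adding constants, $\ell_i(t)=-\log\alpha(X_i,t)[Y_i]$.

Fix $f\in\mathcal F$ and let $c=(f(X_i))_{i\le N}$. Convexity and (7) give $\mathbb E_{\Pi_\rho}H_\rho(g)\le H_\rho(c)+d$. Drop the quadratic term on the left, apply Jensen's inequality to $-\log$, and let $\rho\to\infty$. Since $\mathbb E_{\Pi_\rho}\alpha(X_i,g_i)\to Y_i-\eta_i$, we obtain
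$$
-\sum_{i=1}^N\log\,(Y_i-\eta_i)[Y_i]\le-\sum_{i=1}^N\log\alpha(X_i,f(X_i))[Y_i]+d .
$$
Take expectations, use exchangeability, and subtract $\mathbb E[-\log q[Y_N]]$ from both sides. This gives
$$
\mathbb E\sum_yq[y]\Big(-\log\frac{p_y[y]}{q[y]}\Big)\le\mathbb E\,\mathrm{KL}\big(q\,\|\,\alpha(X_N,f(X_N))\big)+\frac dN, \tag{11}
$$
where sums run over those $y\in\{0,1\}$ with $q[y]>0$.

We have $p_0\le\bar\alpha\le p_1$. Indeed, if $w>0$, then $\bar\alpha=p_0/w$ and $1-\bar\alpha=(1-p_1)/w$ with $w\le1$. If $w=0$, then $p_0=0$ and $p_1=1$.

The function $\phi(z)=-2\log((1+z)/2)$ is 2-Lipschitz on $[0,\infty)$ and satisfies $\phi(z)\le-\log z$. The sum in (11) is therefore at least
$$
\sum_yq[y]\,\phi\Big(\frac{\bar\alpha[y]}{q[y]}\Big)-2\sum_y|p_y-\bar\alpha|
\ \ge\ 2\,\mathrm{KL}\Big(q\,\Big\|\,\frac{q+\bar\alpha}2\Big)-2(p_1-p_0).
$$
By Pinsker's inequality, the first term on the right is at least $(\bar\alpha-q)^2$. Taking expectations, and then the infimum over $f$, completes the proof. ∎

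## D Proofs of the lower bounds

### D.1 Proof of Theorem 5

Let $k=\lfloor(d-1)/3\rfloor$, so that $k\ge d/6$. Take features $x=(j,u,v)\in\{0,\dots,k\}\times[0,1]\times[0,1/2]$, and call $j$ the *block* of $x$. Let $\mathcal F$ be spanned by the constant function and by $\mathbb 1\{j=l\}u^r$ for $1\le l\le k$ and $r\in\{0,1,2\}$. Its dimension is $3k+1\le d$.

*Exact validity constrains every dataset.* Fix distinct points $z_i=(x_i,y_i)$, $i\le N$. Run the procedure with $x_i$ as the test point and the other points, in uniformly random order, as calibration data. Let $w_i$ be the probability of release and $b_i\ge0$ the expected level. Neither depends on $y_i$.

Apply (4) to i.i.d. draws from $\sum_i\omega_i\delta_{z_i}$. Its left side is a homogeneous polynomial in $\omega$ that vanishes on the simplex, so it vanishes identically. The coefficient of $\omega_1\cdots\omega_N$ gives
$$
\sum_{i=1}^Nf(x_i)(w_iy_i-b_i)=0\qquad\text{for all }f\in\mathcal F. \tag{12}
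$$

*A configuration that forces abstention.* Suppose that the $u_i$ are distinct, the test point lies in a block $l\ge1$, and every calibration point in that block has label $0$.

First set $y_N=0$. Equation (12) with $f=\mathbb 1\{j=l\}$ gives $b_N=0$.

Now set $y_N=1$, which changes neither $b_N$ nor $w_N$. Equation (12) with $f=\mathbb 1\{j=l\}(u-u_N)^2$ shows that, for this dataset, $b_i=0$ at every other point of the block. Taking $f=\mathbb 1\{j=l\}$ then gives $w_N=b_N=0$.

*The distribution.* Let $b(\cdot)$ attain $\Psi(k/N)$. Draw $v$ from the given noise distribution, and draw $u$ uniformly and independently. Given $v$, choose each block $l\ge1$ with probability $b(v)/k$, and block $0$ otherwise. Let $Y\mid X\sim\mathrm{Bernoulli}(v)$, so that the noise level equals $v$.

The test point lies in a block $l\ge1$ with probability $\Psi(k/N)$. Each calibration point independently lies in that block and has label $1$ with probability $\mathbb E[v\,b(v)]/k\le1/N$. Therefore
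$$
\mathbb P(\text{abstain})\ge\Big(1-\frac1N\Big)^{n}\Psi(k/N)\ge\frac{\Psi(d/N)}{6e}\ge\frac{\Psi(d/N)}{17}. \qquad ∎
$$

### D.2 Proof of Proposition 1

Given $X_N$, the test label is independent of both the release decision and $\hat\alpha$. Condition (6) therefore reads $q\,\mathbb P(\text{release}\mid\hat\alpha,X_N)\le\hat\alpha$. This implies $\mathbb P(\text{abstain}\mid\hat\alpha,X_N)\ge(q-\hat\alpha)_+$, and so
$$
2\,\mathbb P(\text{abstain})+\mathbb E[\hat\alpha-q]\ge\mathbb E\big[2(q-\hat\alpha)_++\hat\alpha-q\big]=\mathbb E|\hat\alpha-q| .
$$

We bound the right side by Assouad's argument. Give the groups independent error probabilities, each uniform on $\{\frac12-\varepsilon,\frac12+\varepsilon\}$, where $\varepsilon=\frac18\sqrt{d/n}$. Changing the value in one group changes the law of the $n$ observations by a Kullback–Leibler divergence of at most
$$
\frac nd\cdot\frac{4\varepsilon^2}{1/4-\varepsilon^2}\le\frac4{15}.
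$$
By Pinsker's inequality, the total variation distance between the two laws is below $1/2$. Averaged over the two values, the absolute error of $\hat\alpha$ in that group is thus at least $\varepsilon/2$. Averaging over the groups and the prior shows that $\mathbb E|\hat\alpha-q|\ge\varepsilon/2=\frac1{16}\sqrt{d/n}$ under at least one of these laws. ∎
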